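# On Centroidal Voronoi Tessellation in Rough Domains — Generic Smoothness and a Kakeya Obstruction

Claude

*Autonomous unpublished manuscript*

The energy of centroidal Voronoi tessellation (CVT) is known to be $C^2$ when the domain is convex and the density is regular enough. We ask how much smoothness remains, for distinct seeds, when the domain is an arbitrary compact set in $\mathbb R^d$, $d\ge2$, and the density is only bounded and measurable. We show that the energy always has $(d+3)/2$ locally square-integrable derivatives. For $d\ge3$ it is therefore $C^2$ along almost every line of seed configurations. This fails in the plane: a Kakeya-type construction gives a connected domain with constant density whose energy is $C^2$ on no segment that moves more than a prescribed small fraction of the area between cells. In general, $C^2$ smoothness on almost every $k$-dimensional affine slice holds for all domains exactly when $k\le d-2$. We also show that, at almost every configuration, the gradient has an affine approximation with error of order $2$ for $d\ge3$, and of the sharp order $3/2$ for $d=2$. After an arbitrarily small random perturbation of the density, a finite-difference Newton method almost surely converges locally to every CVT with these orders.

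Key Words: centroidal Voronoi tessellation, non-convex domains, discontinuous densities, Radon transform, Kakeya sets, Newton-like methods

## 1. INTRODUCTION

A *centroidal Voronoi tessellation (CVT)* divides a domain into Voronoi cells whose seeds sit at the cells' centers of mass. CVTs are used in meshing, quantization and clustering [Du et al. 1999]. They are computed as critical points of an energy $F$ of the seeds, so the smoothness of $F$ governs the choice of numerical method.

Liu et al. [2008] showed that $F$ is $C^2$ on a convex planar domain with a $C^2$ density, stated the same result in 3D, and used it to justify Newton-like methods. They also observed that this smoothness can be lost on a non-convex domain, when a Voronoi face runs along the boundary. Since such coincidences are rare, they argued that an optimizer "almost always" sees a $C^2$ function.

That argument needs a tame boundary. A porous solid or a two-phase image may have interfaces at many scales, and in the limit the coincidences can be dense. We therefore ask: *is the CVT energy almost always $C^2$ on an arbitrary domain?* Line-search methods examine $F$ along lines, so we read "almost always" as "on almost every line of seed configurations". The answer is yes in 3D and no in 2D.

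Our contributions, for $n\ge2$ distinct seeds in $\mathbb R^d$, are as follows:

— we determine the Sobolev regularity of $F$ from the dimension of the underlying measure, and obtain the exponent $(d+3)/2$ for every bounded density (Theorem 1);

— we construct a planar domain with constant density for which $F$ is $C^2$ on a segment only if almost no point of a fixed set, filling nearly the whole domain, changes cell (Theorem 2);

— we deduce that $d-2$ is the largest dimension of generic slices on which $F$ is $C^2$ for all domains (Theorem 3);

— we bound the error of the affine model of $\nabla F$ at almost every configuration, and derive local convergence orders for a Newton-like method under a random perturbation of the density (Theorems 4 and 5).

Section 2 fixes notation and reviews earlier work. Section 3 states the smoothness results, Section 4 applies them to optimization, and Section 5 concludes. The proofs are in the appendices.

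## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

Throughout, $d\ge2$ and $n\ge2$. Let $\Gamma\subset\mathbb R^{nd}$ be the set of configurations $X=(x_i)_{i=1}^n$ of distinct seeds. Seeds may lie anywhere in $\mathbb R^d$, since the centroid of a non-convex cell need not lie in the domain. For a finite positive measure $\mu$ with compact support, the energy is

$$F(X)=\int\min_i|x-x_i|^2\,d\mu(x).\tag{1}$$

Our main case is $d\mu=\rho\,dx$, where $\rho$ is bounded, measurable and zero outside a compact set $\Omega$. We call $\Omega$ a *domain* if it is the closure of a bounded connected open set. Our counterexamples are domains, while our positive results need only compactness.

Let $V_i(X)$ be the Voronoi cell of $x_i$ in $\mathbb R^d$, and let $m_i$ be its mass. For bounded $\rho$, dominated convergence gives the usual formula

$$\nabla_{x_i}F(X)=2\int_{V_i(X)}(x_i-x)\rho(x)\,dx.\tag{2}$$

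A displacement of the seeds of size $\delta$ changes the cells within $\Omega$ only inside slabs of width $O(\delta)$. Hence $\nabla F$ is locally Lipschitz on $\Gamma$.

DEFINITION 1. *A* CVT *is a critical point of $F$ in $\Gamma$ at which every cell has positive mass.*

The Hessian formula goes back to Iri et al. [1984], and Pollard [1982] proved twice differentiability under continuity assumptions on the density. De Gournay et al. [2019] extended the theorem of Liu et al. to all dimensions. On convex domains they obtain twice differentiability for densities in $W^{1,1}\cap L^\infty$, and $C^2$ smoothness if the density is also continuous. Related results in semi-discrete optimal transport also assume continuous densities [Kitagawa et al. 2019; Gu et al. 2026].

For merely bounded $\rho$, the best statement known to us is Rademacher's theorem applied to $\nabla F$. It gives a Hessian almost everywhere, with no continuity and no error rate.

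### 2.2 Integral-geometric point of view

Half-spaces $\{\theta\cdot x>c\}$ are parametrized by the $d$-dimensional cylinder $Z=S^{d-1}\times\mathbb R$. For a finite signed measure $\nu$ with compact support, put

$$r_\nu(\theta,c)=\int(\theta\cdot x-c)_+\,d\nu(x),\qquad h_\nu(\theta,c)=\nu\{\theta\cdot x>c\}.$$

Then $h_\nu=-\partial_cr_\nu$, and $\partial_c^2r_\nu$ is the Radon transform of $\nu$.

For $y\ne z$, let $w(y,z)=(\theta,c)$, where $\theta=(y-z)/|y-z|$ and $c=\theta\cdot(y+z)/2$. This is the half-space of points nearer to $y$ than to $z$, and

$$\min(|x-y|^2,|x-z|^2)=|x-z|^2-2|y-z|\,(\theta\cdot x-c)_+.\tag{3}$$

For fixed $z$, the map $y\mapsto w(y,z)$ is a diffeomorphism of $\mathbb R^d\setminus\{z\}$ onto $\{c>\theta\cdot z\}\subset Z$.

We write $H^\gamma$ for the $L^2$ Sobolev space, and set

$$I_s(\nu)=\int|\hat\nu(\xi)|^2(1+|\xi|^2)^{(s-d)/2}\,d\xi .$$

Thus $I_d(\mu)<\infty$ means that $\mu$ has an $L^2$ density. For $0<s<d$, $I_s(\mu)$ is the double integral against $\mu\otimes\mu$ of a positive kernel, comparable on bounded sets to $|x-y|^{-s}$. Its finiteness is a standard way of saying that $\mu$ has dimension at least $s$ [Mattila 2015]. In both cases,

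$$I_s(\mu|_U)\le I_s(\mu)\quad\text{for every Borel set }U.\tag{4}$$

The two-seed case rests on classical facts. The Radon transform gains $(d-1)/2$ derivatives [Natterer 1986], and finite energy makes typical projections of a measure smooth [Peres and Schlag 2000]. For $d\ge3$, the integrals of a bounded, compactly supported function over parallel hyperplanes vary continuously for almost every direction, while Besicovitch sets prevent this for $d=2$ [Falconer 1980; Oberlin and Stein 1982].

Two further difficulties arise for CVT. Each face is cut off by the other moving seeds, and along a general line of configurations the bisectors both turn and translate.

## 3. ENERGY SMOOTHNESS

Our first result says that the Sobolev smoothness of $F$ is set by the dimension of the measure, whatever the number of seeds.

THEOREM 1. *Let $\mu$ be a finite positive measure with compact support, and let $0<s\le d$. Then*
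$$F\in H^{(s+3)/2}_{\rm loc}(\Gamma)\iff I_s(\mu)<\infty .$$
*In particular, $F\in H^{(d+3)/2}_{\rm loc}(\Gamma)$ for every compact $\Omega$ and every bounded measurable density.*

The proof is in Appendix A.

In the plane, this puts $F$ in $H^{5/2}_{\rm loc}$ on almost every line, which just fails to imply $C^2$. The next theorem shows that the failure occurs. We say that a point $x$ *keeps its seed* along a segment $X(t)$ if there is one index $i$ with $x\in V_i(X(t))$ for all $t$.

THEOREM 2. *For every $\varepsilon>0$ there are a domain $\Omega\subset\mathbb R^2$ and a compact set $A\subset\Omega$, with $|A|\ge(1-\varepsilon)|\Omega|$, that have the following property. For $\rho\equiv1$ on $\Omega$ and every $n\ge2$, the energy is $C^2$ on an open segment in $\Gamma$ if and only if almost every point of $A$ keeps its seed along that segment.*

*The same equivalence holds for a disk containing $A$, with the density $1+\mathbf 1_A$.*

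The proof is in Appendix B.

REMARK 1. The domain is necessarily rough. If $\partial\Omega$ has finite length, only countably many lines meet it in positive length. Almost every line of configurations never produces one of these as a bisector. For continuous $\rho$, Equation (8) below then shows that $F$ is $C^2$ along that line. So the reasoning of Liu et al. is correct for piecewise smooth planar boundaries.

Theorems 1 and 2 lead to an answer in every dimension.

THEOREM 3. *Let $1\le k\le nd$.*

*(a) Suppose $k\le d-2$. For every compact $\Omega$, every bounded measurable density and every $k$-dimensional subspace $P\subset\mathbb R^{nd}$, the restriction of $F$ to $(X+P)\cap\Gamma$ is $C^2$ for almost every $X$. For $d=3$ and $k=1$ it is locally $C^{2,1/2}$.*

*(b) Suppose $k\ge d-1$. There is a domain in $\mathbb R^d$ for which, with $\rho\equiv1$, the restriction of $F$ fails to be $C^2$ on every member of a nonempty open set of affine $k$-planes.*

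The proof is in Appendix C.

Thus, on an arbitrary 3D domain, $F$ is $C^2$ on typical lines but need not be $C^2$ on typical planes. A local model of $\nabla F$ nevertheless holds in all directions at once. Put

$$\alpha=\tfrac12\ \text{ if }d=2,\qquad\alpha=1\ \text{ if }d\ge3 .$$

DEFINITION 2. *A configuration $X\in\Gamma$ is* regular *if there is a matrix $H$ such that*
$$\nabla F(Y)=\nabla F(X)+H(Y-X)+O(|Y-X|^{1+\alpha})\quad\text{as }Y\to X.\tag{5}$$

THEOREM 4. *If $\rho$ is bounded, measurable and compactly supported, possibly of variable sign, then almost every $X\in\Gamma$ is regular.*

The proof is in Appendix D. For $d\ge3$, the error in (5) has the same order as for a smooth energy. For $d=2$, the following example shows that $\alpha$ cannot be increased, even for a continuous density on a convex domain.

EXAMPLE 1. Take the unit disk with $\rho(x)=g(|x|^2)$, where
$$g(u)=2+\sum_{j\ge1}j^{-2}\cos(2^ju)>0.$$
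Take two seeds whose bisector is at distance $\sqrt{v_0}\in(0,1)$ from the center.

The integral of $\rho$ over a line at distance $\sqrt v$ from the center is
$$R(v)=\int_v^1g(u)(u-v)^{-1/2}\,du.$$
We have
$$\int_v^\infty\cos(\lambda u)(u-v)^{-1/2}\,du=\sqrt{\pi/\lambda}\,\cos(\lambda v+\pi/4).$$
The part of this integral over $u>1$ is locally bounded in $C^1$ for $v<1$, uniformly in $\lambda\ge1$. Hence $R-\sqrt\pi\,W'$ is locally Lipschitz, where
$$W(v)=\sum_{j\ge1}j^{-2}2^{-3j/2}\sin(2^jv+\pi/4).$$
Let $h(v)$ be the mass beyond the line. Since $h'=-R/(2\sqrt v)$, the function $2\sqrt v\,h+\sqrt\pi\,W$ has a locally Lipschitz derivative on $(0,1)$.

Suppose (5) held with some $\beta\in(1/2,1]$ in place of $\alpha$. Translate both seeds normally to their bisector and use (3). It follows that $h$, and therefore $W$, is affine up to $O(|v-v_0|^{1+\beta})$.

Choose a Schwartz function $\psi$ with $\hat\psi$ supported in $(1/2,2)$ and $\hat\psi(1)=1$. Integration against $2^j\psi(2^j(v-v_0))$ annihilates affine functions and all terms of $W$ except the $j$-th. This standard test for lacunary series gives $j^{-2}2^{-3j/2}=O(2^{-j(1+\beta)})$, a contradiction.

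## 4. NUMERICAL OPTIMIZATION

By Theorem 2, the Hessian at one configuration may say little about the Hessian nearby. We therefore use difference quotients at the scale of the current error. Put $\tau=|\nabla F(Y)|$, and let $B(Y)$ be the matrix with columns
$$\frac{\nabla F(Y+\tau e_l)-\nabla F(Y)}{\tau},\qquad l=1,\dots,nd.$$
The finite-difference Newton method [Dennis and Schnabel 1983] is

$$Y^+=Y-B(Y)^{-1}\nabla F(Y),\tag{6}$$

and it stops if $\tau=0$.

Theorem 4 does not by itself cover the CVTs, which could all lie in its exceptional set. A small random change of density removes this possibility. Let $p_1,p_2,\dots$ be continuous functions with dense span in $C(\Omega)$ and $\sum_j\|p_j\|_\infty<1$. Monomials with sufficiently small coefficients will do, and the sum can be as small as we like.

THEOREM 5. *Let $\Omega$ be compact, and let $\rho_0\ge0$ be bounded and measurable on $\Omega$. Put*
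$$\rho=\rho_0\Big(1+\sum_j\lambda_jp_j\Big),$$
*where the $\lambda_j$ are independent and uniform on $[-1,1]$. Almost surely, for every $n\ge2$, every CVT $X$ is regular and has an invertible matrix $H$. For $Y\neq X$ sufficiently near such a CVT, the step (6) is defined and*
$$|Y^+-X|\le C|Y-X|^{1+\alpha}.$$

The proof is in Appendix E. The constant and the neighborhood depend on $\rho$ and $X$. The local order of convergence is thus at least $2$ for $d\ge3$, and at least $3/2$ in the plane, including on the domain of Theorem 2.

## 5. CONCLUSION AND DISCUSSION

In three or more dimensions, $C^2$ smoothness of the CVT energy along almost every line needs no regularity of the boundary or of a bounded density. In the plane some regularity is needed, although the gradient still has an affine model with a power-law error almost everywhere.

Theorem 5 is local and assumes a perturbed density. It does not address the cost of forming $B(Y)$ or the behavior of limited-memory methods. Our results also do not cover seeds constrained to a surface, since such configurations form a null set. Theorem 1 suggests that this case is borderline, as the plane is, because surface area has dimension two.

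## A. PROOF OF THEOREM 1

Put $\gamma=(s+3)/2$. We first prove the classical smoothing estimate for the Radon transform in the form we need.

LEMMA 1. *Let $s>0$, let $\nu$ be a finite signed measure supported in a fixed ball, and let $\chi\in C_c^\infty(Z)$. Then $\|\chi r_\nu\|_{H^\gamma}^2\le C\,I_s(\nu)$. Conversely, $r_\nu\in H^\gamma_{\rm loc}(Z)$ implies $I_s(\nu)<\infty$.*

PROOF: Take a Littlewood–Paley decomposition $t_+=\sum_{j\ge0}g_j(t)$. It converges uniformly because $t_+$ is Lipschitz. The function $g_0$ is smooth. For $j\ge1$, $\hat g_j$ is supported where $|\tau|\approx2^j$ and is bounded by $C4^{-j}$.

Put $r_j=\int g_j(\theta\cdot x-c)\,d\nu$. Every derivative of $r_0$ is locally bounded by $C\,I_s(\nu)^{1/2}$.

For $j\ge1$, a derivative of $r_j$ of order at most $m$ in a compact coordinate patch is a combination, with bounded coefficients, of the functions
$$\int g_j^{(l)}(\theta\cdot x-c)\,x^\beta\,d\nu(x),\qquad l,|\beta|\le m .$$
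By Plancherel's theorem in $c$ and polar coordinates, the squared $L^2(Z)$ norm of each is at most
$$C\,2^{j(2m-3-d)}\int_{|\xi|\approx2^j}|\widehat{x^\beta\nu}(\xi)|^2\,d\xi .$$

Fix an integer $M>\gamma$. Since $2m-3-d=2(m-\gamma)+s-d$, we obtain
$$\|\chi r_j\|_{H^m}\le2^{j(m-\gamma)}e_j\quad(m=0,M),\qquad\sum_je_j^2\le C\sum_{|\beta|\le M}I_s(x^\beta\nu)\le C\,I_s(\nu).$$
The last step uses the boundedness of multiplication by test functions on Sobolev spaces.

The $l$-th dyadic frequency piece of $\chi r_j$, multiplied by $2^{l\gamma}$, therefore has $L^2$ norm at most
$$Ce_j\min\big(2^{(l-j)\gamma},2^{(j-l)(M-\gamma)}\big).$$
Young's inequality for sequences gives the first assertion.

For the converse, choose a cutoff $\zeta(c)$ equal to $1$ near all values of $\theta\cdot x$ on the ball. Then $\partial_c^2(\zeta r_\nu)$ is the projection $\nu_\theta$ of $\nu$ in the direction $\theta$, plus a smooth compactly supported function. Hence
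$$\int_{S^{d-1}}\|\nu_\theta\|^2_{H^{\gamma-2}(\mathbb R)}\,d\theta<\infty.$$
Since $\hat\nu_\theta(\tau)=\hat\nu(\tau\theta)$ and $2(\gamma-2)=s-1$, polar coordinates give $I_s(\nu)<\infty$. □

**One seed at a time** – Suppose $I_s(\mu)<\infty$. Fix $x_2,\dots,x_n$, and partition $\mathbb R^d$ into their Voronoi cells $U_2,\dots,U_n$, breaking ties by index. Put $\mu_j=\mu|_{U_j}$. As in the construction of Sibson [1980], we split the cell of an added seed $y$ into the parts it takes from the $U_j$. By (3),

$$F(y,x_2,\dots,x_n)=\sum_{j=2}^n\Big[\int|x-x_j|^2\,d\mu_j-2|y-x_j|\,r_{\mu_j}(w(y,x_j))\Big].\tag{7}$$

The measures $\mu_j$ do not depend on $y$, and $I_s(\mu_j)\le I_s(\mu)$ by (4).

Let $\chi$ be a smooth cutoff supported in a product of $n$ disjoint closed balls. There the maps $y\mapsto w(y,x_j)$ and their inverses have uniformly bounded derivatives of each order. Lemma 1 and (7) bound the $H^\gamma(\mathbb R^d)$ norm of $\chi F$ as a function of the first seed, uniformly in the others. The same holds for each seed.

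Now
$$(1+|\xi|^2)^\gamma\le C\sum_i(1+|\xi_i|^2)^\gamma\quad\text{on }(\mathbb R^d)^n,$$
so Plancherel's theorem gives $\chi F\in H^\gamma(\mathbb R^{nd})$.

**The converse** – Suppose $F\in H^\gamma_{\rm loc}(\Gamma)$. If $x_1,x_2$ range over a bounded set and the other seeds are far enough away, $F$ equals the two-seed energy. That energy is therefore locally in $H^\gamma$, and it is locally in $H^\gamma$ as a function of $x_1$ for almost every $x_2$.

By (3), $r_\mu$ is locally in $H^\gamma$ on $\{c>\theta\cdot x_2\}$ for almost every $x_2$. These sets cover $Z$, so Lemma 1 gives $I_s(\mu)<\infty$. ■

## B. PROOF OF THEOREM 2

We construct an open set $N$ of small area that contains pieces of every moving line at a dense set of times. We then show that this forces the second derivative of the energy to be discontinuous.

**Venetian blinds** – The next lemma adapts the Venetian blind construction (see [Falconer 1986]) so that it intercepts all Lipschitz graphs in a given family. We identify the line $y=a\xi+b$ with the point $(a,b)$.

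LEMMA 2. *Let $L,M\ge1$, $b_0\in\mathbb R$, $\varepsilon>0$ and $\eta=1/(2L)$. There is a compact set $K\subset\{|b-b_0|\le\varepsilon\}$ such that:*

*(i) $K$ meets the graph $a=g(b)$ of every $L$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $|g(b_0)|\le M$;*

*(ii) the set $\{(\xi,a\xi+b):0\le\xi\le\eta,\ (a,b)\in K\}$ has area less than $\varepsilon$.*

PROOF: Fix a large integer $m$, and put $\delta=\eta/m$ and $\xi_k=k\delta$. A *slat of level $k$* is a segment
$$\{(a,b):a\xi_k+b=c,\ a\in I\},$$
and its *width* is $|I|$. We build finite unions $K_0,\dots,K_m$ of slats of the corresponding levels, starting with $K_0=[-M,M]\times\{b_0\}$. This set satisfies (i).

Cut each slat of $K_k$ into short pieces. Replace the piece $\{a\xi_k+b=c,\ |a-\bar a|\le l/2\}$ by
$$\{a\xi_{k+1}+b=c+\bar a\delta,\quad|a-\bar a|\le l/2+Ll\delta\}.$$

Suppose a graph meets the old piece. At the meeting point, $a\xi_{k+1}+b$ differs from $c+\bar a\delta$ by at most $l\delta/2$. The function $b\mapsto g(b)\xi_{k+1}+b$ increases with slope at least $1-L\eta=1/2$. It therefore reaches $c+\bar a\delta$ after a change of at most $l\delta$ in $b$, hence of at most $Ll\delta$ in $a$. So the graph meets the new slat, and (i) is preserved.

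Each step multiplies the total width by $1+2L\delta=1+1/m$. The total width therefore never exceeds $2eM$.

Once $K_k$ is built, choose $\varepsilon_k>0$ so that $\varepsilon_k$ times its number of slats is at most $\delta$. We also require $\varepsilon_0\le\varepsilon$ and $\varepsilon_k\le\varepsilon_{k-1}/2$. Cut so finely that $K_{k+1}$ lies within $\varepsilon_k/2$ of $K_k$. Then $K=K_m$ lies within $\varepsilon_k$ of $K_k$ for each $k<m$.

For $\xi\in[\xi_k,\xi_{k+1}]$, the map $(a,b)\mapsto a\xi+b$ sends each slat of $K_k$ to an interval of length at most $\delta$ times its width. This map is $2$-Lipschitz, so the image of $K$ has length at most $(2eM+4)\delta$. Integration over $\xi$ proves (ii) for large $m$. □

LEMMA 3. *For every $\varepsilon>0$ there is an open set $N\subset\mathbb R^2$, of area less than $\varepsilon$, with the following property. Let $\Pi(t)$ be a $C^1$ family of lines whose normal velocity at a point $x_0\in\Pi(t_0)$ is nonzero. Then there are an open disk $D\ni x_0$ and an open interval $I_0\ni t_0$ such that $\Pi(t)\cap D\subset N$ for all $t$ in a dense open subset of $I_0$.*

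PROOF: Consider all choices of an ordering of the two coordinates, a rational origin $\xi_0$ for the abscissa, a rational $b_0$, and positive integers $L,M$. For each choice, apply Lemma 2 with a sequence of tolerances tending to zero. Arrange that the sum of all tolerances is less than $\varepsilon$. Let $N$ be an open set of area less than $\varepsilon$ containing all the resulting sets in (ii).

Given $\Pi(t)$, order the coordinates so that $\Pi(t_0)$ is not vertical. Let $a(t)$ be its slope, and let $\xi_*$ be the abscissa of $x_0$. The height of the line at $\xi_*$ has a derivative $\beta\ne0$ at $t_0$. Choose an integer $L$ with $|a'(t_0)|<L|\beta|$.

Next choose a rational $\xi_0<\xi_*$, and let $b(t)$ be the height of the line at $\xi_0$. If $\xi_0$ is close enough to $\xi_*$, then $\xi_*<\xi_0+1/(2L)$, and $|a'|<L|b'|$ on an interval $I_0$ around $t_0$. On this interval $b$ is strictly monotone and $a=g(b)$, where $g$ extends to an $L$-Lipschitz function on $\mathbb R$. Take $D$ inside the strip $\xi_0<\xi<\xi_0+1/(2L)$.

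Given an open subinterval $I_1\subset I_0$, choose a rational $b_0\in b(I_1)$ and an integer $M\ge\max(1,|g(b_0)|)$. For a small enough tolerance, the graph meets the corresponding set $K$ at a point $(a(t),b(t))$ with $t\in I_1$. At that time, the part of $\Pi(t)$ in the closed strip lies in $N$. Since $N$ is open, this persists at nearby times. □

**The second derivative along a segment** – Let $x_i(t)=x_i+tv_i$, $t\in I$, be an open segment in $\Gamma$. Put
$$q_{ij}(x,t)=|x-x_j(t)|^2-|x-x_i(t)|^2,\qquad E_{ij}(t)=V_i(X(t))\cap V_j(X(t)).$$

For almost every $x$, the quadratics $t\mapsto|x-x_i(t)|^2$ are distinct, and no three of them agree at any time. Indeed, the exceptional points lie on finitely many lines and on the paths of circumcenters.

For such $x$, the distributional second derivative of their minimum is $2|v_{i(x,t)}|^2dt-J_x$, where $i(x,t)$ is the nearest index and
$$J_x=\sum_{i<j}\ \sum_{t:\,x\in E_{ij}(t)}|\partial_tq_{ij}(x,t)|\,\delta_t .$$
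A nonzero polynomial of degree at most two changes sign exactly at its simple roots. Thus $J_x=0$ if and only if $x$ keeps its seed.

The normal speed of the bisector is $|\partial_tq_{ij}|/|\nabla_xq_{ij}|$. The area formula therefore gives $J_x(dt)\,dx=\sigma_t(dx)\,dt$, where
$$\sigma_t=\sum_{i<j}\frac{(\partial_tq_{ij})^2}{|\nabla_xq_{ij}|}\,\mathcal H^1|_{E_{ij}(t)} .$$
For bounded Borel $\rho$ of compact support we obtain, as distributions,

$$\frac{d^2}{dt^2}F(X(t))=2\sum_im_i(t)|v_i|^2-\int\rho\,d\sigma_t.\tag{8}$$

The masses $m_i(t)$ are continuous. So $F$ is $C^2$ on the segment exactly when $\int\rho\,d\sigma_t$ agrees almost everywhere with a continuous function.

For continuous $\zeta$ of compact support, $\int\zeta\,d\sigma_t$ is continuous in $t$. To see this, parametrize each bisector by arc length. As $t\to t_0$, the indicator of $E_{ij}(t)$ converges except possibly at the finitely many points equidistant from three seeds, and dominated convergence applies. Consequently:

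— $t\mapsto\sigma_t(S)$ is upper semicontinuous if $S$ is compact;

— it is continuous if $S$ is a bounded Borel set whose boundary meets every line in a finite set.

LEMMA 4. *Let $A$ be compact and disjoint from $N$. The energy for $\rho=\mathbf 1_A$ is $C^2$ on the segment if and only if almost every point of $A$ keeps its seed.*

PROOF: If almost every point keeps its seed, the energy is a quadratic polynomial in $t$.

Conversely, suppose $\sigma_t(A)=f(t)$ almost everywhere, with $f$ continuous. Take $(x_0,t_0)$ such that $x_0$ has exactly two nearest seeds $i,j$ at time $t_0$, and $\partial_tq_{ij}(x_0,t_0)\ne0$. Apply Lemma 3 to their bisector. Shrink $D$ and $I_0$ so that no other edge meets $D$ during $I_0$.

On a dense open subset of $I_0$ we have $\sigma_t(A\cap D)=0$. Hence $\sigma_t(A\setminus D)=f(t)$ on a dense subset of $I_0$. Since $A\setminus D$ is compact, upper semicontinuity gives
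$$\sigma_t(A\setminus D)\ge f(t)\quad\text{for every }t\in I_0 .$$
Subtracting this from $\sigma_t(A)=f(t)$ shows that $\sigma_t(A\cap D)=0$ for almost every $t\in I_0$.

Countably many sets $D\times I_0$ cover all such points $(x_0,t_0)$, and the remaining points carry no mass of $\sigma_t\,dt$. Therefore
$$\int_AJ_x(I)\,dx=\int_I\sigma_t(A)\,dt=0,$$
so almost every point of $A$ keeps its seed. □

**The domain** – Take $N$ with $|N|<\varepsilon'<1/2$, and put $A_0=[0,1]^2\setminus N$. Choose distinct points $z_1,z_2,\dots$ dense in $A_0$. For $j\ge2$, let $z_j'$ be a nearest point to $z_j$ among $z_1,\dots,z_{j-1}$. Compactness gives $|z_j-z_j'|\to0$.

Thicken the circle with diameter $[z_j,z_j']$ to an open annulus $O_j$. Make it so thin that its area is at most $\varepsilon'2^{-j}$ and it meets every line in length at most $2^{-j}$. The union $O=\bigcup_jO_j$ is bounded, open and connected.

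Put $\Omega=\overline O$ and $A=A_0\setminus O$. The annuli shrink and accumulate exactly on $A_0$. So, apart from countably many circles, $\Omega$ is the disjoint union of $O$ and the compact set $A$. Also $|A|\ge1-2\varepsilon'$ and $|O|\le\varepsilon'$, which gives the required area ratio for small $\varepsilon'$.

Each function $t\mapsto\sigma_t(O_2\cup\dots\cup O_j)$ is continuous. By the bound on line sections, these functions converge locally uniformly to $\sigma_t(O)$. The energy for $\mathbf 1_O$ is therefore $C^2$ on every segment in $\Gamma$. The same holds for the indicator of a disk. Since $F$ is linear in $\rho$, Lemma 4 proves both assertions of Theorem 2. ■

## C. PROOF OF THEOREM 3

**Part (a)** – By Theorem 1, $\chi F\in H^{(d+3)/2}(\mathbb R^{nd})$ for every $\chi\in C_c^\infty(\Gamma)$. By the theorems of Plancherel and Fubini, its restriction to almost every translate of $P$ lies in $H^{(d+3)/2}(\mathbb R^k)$. Countably many cutoffs suffice to cover $\Gamma$.

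This space embeds in $C^2$ when $(d+3-k)/2>2$, which holds for $k\le d-2$. Also $H^3(\mathbb R)\subset C^{2,1/2}$. Since $F$ is continuous, it agrees everywhere on the slice with the smooth representative.

**Part (b)** – Take $\Omega$ and $A$ from Theorem 2 with $\varepsilon=1/2$, and use the domain $\Omega\times[0,1]^{d-2}$. Let $W\subset\mathbb R^{nd}$ be the subspace on which $x_1$ and $x_2$ have the same last $d-2$ coordinates. It has codimension $d-2$.

On $W$, with the other seeds far away, $F$ is the planar energy of the two projected seeds plus a quadratic polynomial. Choose a bounded segment of such configurations by translating $x_1$ and $x_2$ together, so that their bisector sweeps across $A$.

Since $k\ge1+(d-2)$, some affine $k$-plane contains this segment and is transverse to $W$. Every sufficiently close $k$-plane contains a nearby segment in $W$. Along that segment, a subset of $A$ of positive area still changes seed. By Theorem 2, $F$ is not $C^2$ there. ■

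## D. PROOF OF THEOREM 4

We begin with a pointwise estimate of the type introduced by Calderón and Zygmund [1961].

LEMMA 5. *Let $\phi$ be bounded, measurable and compactly supported, and write $h_\phi=h_{\phi\,dx}$. At almost every $w_0\in Z$, the function $h_\phi$ is affine in local coordinates up to an error $O(|w-w_0|^{1+\alpha})$.*

PROOF: The function $h_\phi$ is continuous. By Lemma 1, it lies in $H^b_{\rm loc}$ with $b=(d+1)/2$. After localization, it suffices to treat a continuous $u\in H^b(\mathbb R^d)$. Its Littlewood–Paley series $u=\sum_{j\ge0}u_j$ converges uniformly, since $b>d/2$.

The function $\sum_j4^{jb}|u_j|^2$ is integrable, so its Hardy–Littlewood maximal function is finite at almost every $w_0$. At such a point,
$$\int_{B(w_0,R)}|u_j|^2\le C\,4^{-jb}R^d\quad\text{for all }j\text{ and }R>0.$$
Write $u_j=u_j*2^{jd}\psi(2^j\cdot)$ with a fixed Schwartz function $\psi$. The Cauchy–Schwarz inequality and summation over dyadic annuli give
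$$|D^lu_j(w)|\le C\,2^{j(l-b)}(1+2^j|w-w_0|)^{d/2},\qquad l=0,1,2 .$$
In particular, $\sum_j\nabla u_j(w_0)$ converges.

Let $\delta=|w-w_0|<1$. Let $R_j$ be the remainder at $w$ of the first-order Taylor expansion of $u_j$ about $w_0$. We must show that $\sum_jR_j=O(\delta^{1+\alpha})$.

For $2^j\delta>1$ we have $|R_j|\le C2^{-jb}(2^j\delta)^{d/2}$. These terms sum to $O(\delta^b)$, and $b\ge1+\alpha$.

For $2^j\delta\le1$ and $d=2$ we have $|R_j|\le C\delta^22^{j/2}$. These terms sum to $O(\delta^{3/2})$.

For $d\ge3$ we have $D^2u\in L^2$, so we may also assume that the maximal function of $|D^2u|$ is finite at $w_0$. The sum of the $u_j$ with $2^j\delta\le1$ is the convolution of $u$ with a Schwartz kernel at a scale comparable to $\delta$. Its second derivatives on $B(w_0,\delta)$ are bounded by a constant times that maximal function at $w_0$. Its Taylor remainder is therefore $O(\delta^2)$. □

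**Reduction to half-spaces** – Fix $i$. By (2), it suffices to expand $\int_{V_i(Y)}\phi$, where $\phi$ is $\rho$ or a coordinate function times $\rho$.

Fix $X\in\Gamma$, and put $\delta=|Y-X|$ and $q_{ij}(x)=|x-x_j|^2-|x-x_i|^2$. Let $\Delta_j$ be the change, from $X$ to $Y$, in the indicator of the half-space nearer to seed $i$ than to seed $j$. On $\Omega$, $\Delta_j$ vanishes outside the slab
$$S_j=\{x\in\Omega:|q_{ij}(x)|\le C\delta\}.$$
The hyperplanes $q_{ij}=0$, $j\ne i$, are distinct. Hence $|S_j\cap S_l|=O(\delta^2)$ for $j\ne l$.

Almost everywhere,
$$\mathbf 1_{V_i(Y)}=\prod_{j\ne i}\big(\mathbf 1_{\{q_{ij}>0\}}+\Delta_j\big).$$
In the expansion of this product, terms with two or more factors $\Delta_j$ contribute $O(\delta^2)$ to the integral.

Let $U_j$ be the cell of $x_j$ after $x_i$ has been deleted. Since $q_{jl}=q_{il}-q_{ij}$, the functions $q_{il}$ and $q_{jl}$ have the same sign on $S_j\setminus S_l$. The coefficient of $\Delta_j$ may thus be replaced by $\mathbf 1_{U_j}$, at a further cost $O(\delta^2)$. This gives

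$$\int_{V_i(Y)}\phi-\int_{V_i(X)}\phi=\sum_{j\ne i}\Big[h_{\phi\mathbf 1_{U_j}}(w(y_i,y_j))-h_{\phi\mathbf 1_{U_j}}(w(x_i,x_j))\Big]+O(\delta^2).\tag{9}$$

**The exceptional set** – The functions $\phi\mathbf 1_{U_j}$ do not depend on $x_i$. Fix all the other seeds of $X$. Since $x_i\mapsto w(x_i,x_j)$ is a diffeomorphism, Lemma 5 applies to every term of (9) for almost every $x_i$. For those $x_i$, (9) gives the expansion (5) of $\nabla_{x_i}F$ under arbitrary displacements of all the seeds.

The set of $X$ at which this expansion holds is Borel. Indeed, it is the union over integers $m$ of the relatively closed sets where it holds for $|Y-X|<1/m$, with matrix norm and error constant at most $m$. By Fubini's theorem its complement is null. Intersecting over $i$ completes the proof. ■

## E. PROOF OF THEOREM 5

**The perturbations span all directions** – Fix $n$. The set $\Gamma^+$ of configurations whose cells all have positive mass is open, and it does not depend on the $\lambda_j$. Let $F_j$ be the energy for the signed density $\rho_0p_j$.

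At each $X\in\Gamma^+$, the vectors $\nabla F_j(X)$ span $\mathbb R^{nd}$. Indeed, suppose $(v_i)$ is orthogonal to all of them. By (2) and the density of the span of the $p_j$,
$$\rho_0(x)\,v_i\cdot(x_i-x)=0\quad\text{almost everywhere on }V_i .$$
Since $V_i$ has positive mass, $v_i=0$.

We can therefore cover $\Gamma^+$ by countably many open sets $U$, each with a set $S$ of $nd$ indices such that the matrix $G(X)=(\nabla F_j(X))_{j\in S}$ is invertible on $U$.

**Regularity and nondegeneracy** – Fix $U$ and the coefficients $\lambda_j$ with $j\notin S$. Then
$$\nabla F(X)=g(X)+G(X)\lambda_S,$$
where $g$ is the energy gradient for a fixed bounded density. A point $X\in U$ is critical exactly when $\lambda_S=\Lambda(X)$, where $\Lambda=-G^{-1}g$.

The map $\Lambda$ is locally Lipschitz. By Theorem 4, $g$ and the columns of $G$ have expansions (5) outside a null set $E$. In particular, $\Lambda$ is differentiable outside $E$. By the area formula,
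$$\Lambda\big(E\cup\{X\notin E:\det D\Lambda(X)=0\}\big)$$
is a null set.

If $\lambda_S$ lies outside this set, every critical point $X\in U$ is regular. Moreover,
$$\nabla F(Y)=G(Y)\big(\Lambda(X)-\Lambda(Y)\big),$$
so $H=-G(X)D\Lambda(X)$ is invertible.

The event that $U$ contains an irregular or degenerate critical point is the projection of a Borel subset of $[-1,1]^{\mathbb N}\times U$. It is therefore measurable for the completed product measure, and by Fubini's theorem it has probability zero. A countable union over $U$ and $n$ proves the first assertion.

**Convergence** – Let $X$ be a regular CVT with $H$ invertible, and put $\delta=|Y-X|$. By (5), $\tau=|\nabla F(Y)|$ is comparable to $\delta$ for small $\delta$. Applying (5) at $Y$ and at each $Y+\tau e_l$ gives $B(Y)=H+O(\delta^\alpha)$. Hence $B(Y)$ has a bounded inverse, and
$$Y^+-X=B(Y)^{-1}\Big[(B(Y)-H)(Y-X)+O(\delta^{1+\alpha})\Big]=O(\delta^{1+\alpha}).$$
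■
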